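# STRIPES AND PERCOLATION IN NEAR-CRITICAL BELIEF PROPAGATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation for the Ising ferromagnet with no external field on the $n\times n$ torus, slightly above the critical coupling $J_c$ of the computation tree. Let $\xi\asymp(J-J_c)^{-1/2}$ satisfy $\xi\ge C\ln n$. Suppose that the initial messages are at least $n^{-5}$ in normalized size and have constant sign on each brick of a tiling of mesh $\ell\ge C\xi\ln n$. We prove that the topology of the sign pattern decides the outcome. If one sign winds around the torus in two independent directions, the algorithm converges in polynomial time to a global maximum of the Bethe functional. Otherwise it remains striped for $\exp(c\min(\xi,\ell/\xi))$ iterations. For fair random signs the probability of trapping equals a wrapping probability of critical percolation, and so is bounded away from 0 and 1. Both outcomes also have probability bounded below for checkerboard updates started from independent Gaussian messages, when their amplitude lies in an explicit range of superpolynomially small values. Finally, for $J-J_c\le c/n$ the functional has no non-constant local maxima, so trapping occurs even in their absence.

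*Key words and phrases.* Bethe approximation, belief propagation, Ising model, metastability, percolation.

## 1. Introduction

Belief propagation is a standard heuristic for estimating the marginals of a graphical model that is too large for exact summation. Its fixed points correspond to the stationary points of the Bethe functional [20], and the one sought is the global maximum. A user therefore needs to know where the iteration goes when it is started without knowledge of the answer.

We consider the Ising model with coupling $J>0$ and no external field on the toral lattice $T_n=\mathbb Z^2/n\mathbb Z^2$. Its Bethe functional is defined on locally consistent positive pseudo-marginals by
$$H(b)=\sum_{\{x,y\}}\big(J\langle\sigma_x\sigma_y\rangle_{b_{xy}}+S(b_{xy})\big)-3\sum_xS(b_x),$$
where $S$ is the entropy and the first sum runs over edges. The critical coupling is given by $\tanh J_c=1/3$. We always assume $J>J_c$ and put
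$$\theta=\tanh J,\qquad \delta=3\theta-1,\qquad \xi=\delta^{-1/2}.$$

Let $f(s)=\operatorname{artanh}(\theta\tanh s)$, and let $u_*>0$ solve $f(3u_*)=u_*$. For $a\in A=\{\pm e_1,\pm e_2\}$, write $u(x,a)$ for the message from $x+a$ to $x$, measured in units of $u_*$. The estimated mean at $x$ is $\tanh(u_*\sum_au(x,a))$. Belief propagation is the iteration $u^{t+1}=\Phi u^t$, where
$$\Phi u=g(Ku),\qquad Ku(x,a)=\frac13\sum_{b\ne-a}u(x+a,b),\qquad g(s)=\frac{f(3u_*s)}{u_*}.\tag{1}$$
The constant fixed points $u\equiv\pm1$ give global maxima of $H$, see [13].

**1.1. The question.** Siudem and Świątek [19] proved that for every $J>J_c$ suitable large tori carry stationary points whose signs form diagonal stripes. They found numerically one which is a local maximum, and saw in it a danger for the algorithm. Existence alone does not tell whether the algorithm ever comes near such a state. The convergence theorems of [7, 13] concern initial messages of one sign, which already point to the answer.

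Physics suggests what to expect. Barros, Krapivsky and Redner [1], and then Olejarz, Krapivsky and Redner [17], argued from heuristics and simulations that a quenched planar ferromagnet freezes into stripes with a probability given by critical percolation. We prove a statement of this kind for belief propagation near $J_c$.

**1.2. Topology and the outcome of the algorithm.** Call $u$ *striped* if $T_n$ contains two non-contractible closed paths such that all messages arriving at sites of the first are at least $0.99$, and all messages arriving at sites of the second are at most $-0.99$.

**Theorem 1.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Suppose that*
$$C_0\ln n\le\rho\le\min(\xi,n/\xi).\tag{2}$$
*Given initial messages $u^0$ on $T_n$, call a closed path positive if $u^0\ge n^{-5}$ at all sites within distance $2\rho\xi$ of it, and negative if $u^0\le-n^{-5}$ there.*

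*(a) If there are a positive and a negative non-contractible closed path, then $u^t$ is striped for all $\rho\xi^2\le t\le e^{c_0\rho}$.*

*(b) If there are two positive closed paths with linearly independent homology classes, then $\|u^t-1\|_\infty\le e^{-\delta(t-11n^6)}$ for all $t\ge11n^6$. The symmetric claim holds for negative paths.*

Nothing is assumed about the shape of the paths or about the messages away from them.

Let us say that an orbit *succeeds* if, for one choice of sign, $\|u^t\mp1\|_\infty\le e^{-\delta(t-n^7)}$ for all $t\ge n^7$. It is *trapped* if it is striped for all $n^2\le t\le e^{c_0\rho}$. The constants will ensure $e^{c_0\rho}\ge n^{10}$, so these outcomes exclude each other. The trapping time is superpolynomial whenever $\rho/\ln n\to\infty$.

**1.3. Random initial messages.** Tile $T_n$ by bricks of even width $\ell\le n/4$ and of a common height between $\ell/2$ and $\ell$. They are laid in an even number of rows, with consecutive rows shifted by $\ell/2$. The bricks are then the sites of a triangular lattice on the torus. Initial data constant on blocks occur in coarse-to-fine implementations of the algorithm [9].

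**Theorem 1.2.** *Suppose that $\rho:=\min(\xi,\ell/(16\xi))\ge C_0\ln n$. Give each brick a sign, and let the initial messages arriving at its sites have that sign and absolute value at least $n^{-5}$. If bricks of each sign form a non-contractible closed chain, the orbit is trapped. In every other case it succeeds.*

*In particular, for independent fair signs the probability of trapping equals the probability that both colors wrap around the torus in critical site percolation on the bricks. This probability lies in $[c,1-c]$ for an absolute $c>0$.*

For many bricks with the proportions $\sqrt3:2$, Pinson's formula [18] predicts the value $0.381$. We do not use that formula.

Percolation also emerges from data with no spatial structure. Let $n$ be even and $\Lambda_t=\{x:x_1+x_2\equiv t \bmod 2\}$. The restriction of $u^{t+1}$ to $\Lambda_{t+1}$ depends only on the restriction of $u^t$ to $\Lambda_t$. Keeping only these messages gives the *checkerboard schedule*, for which success and trapping refer to the messages kept.

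**Theorem 1.3.** *Let $n\to\infty$ through even values, and let $J$ and $\varepsilon$ depend on $n$ so that $\xi/\ln n\to\infty$ and*
$$\frac n\xi(\ln n)^4\le\ln\frac1\varepsilon\le\Big(\frac n\xi\Big)^2(\ln n)^{-2}.$$
*Put $\rho=\min\big(\xi,\ \xi\ln(1/\varepsilon)/(n\ln^2n)\big)$, so that $\rho/\ln n\to\infty$. Run the checkerboard schedule from independent centered Gaussian messages of variance $\varepsilon^2$. With probability tending to 1 the orbit either succeeds or is trapped. For large $n$ each outcome has probability at least an absolute $c>0$.*

The closest rigorous results concern the Allen–Cahn equation, which is the formal limit of (1) as $J\downarrow J_c$. A fixed interface follows mean curvature flow on bounded intervals of rescaled time [6, 8]. Small noise generates the nodal set of a Gaussian field, which then follows that flow [12]. In one dimension, layers move exponentially slowly [4]. Here we need control of a lattice iteration for exponentially long times, uniformly over interfaces as irregular as percolation hulls. We obtain it without identifying the motion of the interfaces.

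**1.4. Local maxima.** A question singled out in [19] is whether non-constant local maxima exist for $J$ arbitrarily close to $J_c$. We show that they require a torus much larger than the width $\xi$ of an interface.

**Theorem 1.4.** *There is an absolute $c>0$ such that, if $n\ge3$ and $0<\delta\le c/n$, the only local maxima of $H$ on $T_n$ are the two given by $u\equiv\pm1$.*

This is a quantitative lattice counterpart of the theorems of Casten and Holland [5] and Matano [15].

**1.5. Consequences and open questions.** Take $\delta=c/n$ and $\ell\asymp n^{3/4}$. The Bethe functional then has no spurious local maxima. Nevertheless, with probability bounded away from zero, belief propagation started from random bricks remains striped for $\exp(c'n^{1/4})$ iterations. Knowledge of the local maxima alone cannot certify the algorithm.

Our theorems do not cover fixed $J$ with $n\to\infty$, nor independent messages of fixed amplitude. They also do not assert that trapping lasts forever. The bound of order $n^6$ is crude, and we expect $n^2$ to be the true order.

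**1.6. Organization.** Section 2 shows that orbits are exponentially close to smooth approximate orbits on $\mathbb R^2$, which can be translated by arbitrary real vectors. Section 3 turns this freedom into exact barriers. Theorem 1.1 is proved in Section 4, Theorems 1.2 and 1.3 in Section 5, and Theorem 1.4 in Section 6. Two calculations are left to the appendices.

## 2. Message passing near the critical coupling

The letters $C,c$ denote positive absolute constants which may change from line to line. We assume throughout that $\delta$ is sufficiently small. Under (2) this is arranged by enlarging $C_0$, which is chosen last.

Messages are lifted to $\mathbb Z^2$. Formula (1) also makes sense for functions on $\mathbb R^2\times A$. The map $\Phi$ is odd, preserves order, and commutes with translations and with the symmetries of the lattice. An inequality at a point refers to all four directions. We write $B(x,R)$ for the closed Euclidean ball, $S^R$ for the set of sites within distance $R$ of $S$, and
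$$\operatorname{osc}u(x)=\max_{a,b}|u(x,a)-u(x,b)|.$$

The function $g$ is odd and concave on $[0,\infty)$, with $0<g'\le1+\delta$ and $g(1)=1$. From $f(s)=\theta s-\frac13\theta(1-\theta^2)s^3+O(s^5)$ we get $u_*^2=\frac38\delta+O(\delta^2)$ and
$$g(s)=s+\delta p(s)+O(\delta^2|s|),\qquad p(s)=s-s^3,\tag{3}$$
uniformly on every fixed complex disc. In particular, $g'(s)\le1-\delta$ for real $|s|\ge0.9$.

**2.1. The non-backtracking walk.** The operator $K$ is the transition operator of a Markov chain $(X_k,s_k)$, in which $X_{k+1}=X_k+s_k$ and $s_{k+1}$ is uniform on $A\setminus\{-s_k\}$. The vectors $d_1=(1,1)$ and $d_2=(1,-1)$ generate $\Lambda_0$. Put $D_ju(x,a)=u(x+d_j,a)-u(x,a)$. These operators commute with $K$.

**Lemma 2.1.** *For $t\ge1$:*

*(a) $\mathbb P(\max_{k\le t}|X_k-X_0|\ge R)\le Ce^{-cR^2/t}$;*

*(b) $\|D_jK^tu\|_\infty\le Ct^{-1/2}\|u\|_\infty$.*

*Proof.* The process $X_k+\frac32s_k$ is a martingale with bounded increments, so (a) follows from Azuma's maximal inequality.

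For (b) take $j=1$, the other case being symmetric. Call an odd index $k<t$ *free* if $s_{k-1},s_k,s_{k+1}\in\{e_2,-e_1\}$. Switching $s_k$ between these two values at a free index preserves admissibility and the set of free indices. Given that set and all other steps, $X_t$ is therefore a fixed vector plus $d_1$ times a fair binomial variable. Outside an event of probability $Ce^{-ct}$ there are at least $ct$ free indices. So the law of $(X_t,s_t)$ is within $Ct^{-1/2}$ in total variation of its translate by $d_1$. ∎

**2.2. Local relaxation.** Assume (2). For a small absolute $\kappa\in(0,\frac12)$ put
$$r=\rho\xi,\qquad T=\lfloor\kappa\rho\xi^2\rfloor,\qquad\zeta=e^{-\kappa\rho/5}.$$
For $0\le\eta\le\delta^2$, let $\alpha(\eta)$ be the fixed point of $g-\eta$ in $[0.9,1]$. It satisfies $1-\eta/\delta\le\alpha(\eta)\le1-\eta$.

**Lemma 2.2.** *One can choose $\kappa$ so that the following holds. Let $0\le\eta\le\delta^2$ and $t\le2T$. Let $y^0,\dots,y^t$ be functions on $\mathbb Z^2\times A$ or $\mathbb R^2\times A$, bounded in absolute value by $n$ on $B(x,r/10+1)$. Suppose that $y^{k+1}\ge\Phi y^k-\eta$ and $y^0\ge s$ on $B(x,r/10)$. Then on $B(x,10)$:*

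*(i) $y^t\ge\alpha(\eta)-\zeta$ if $s\ge\alpha(\eta)$;*

*(ii) $y^t\ge\alpha(\eta)-\zeta$ if $t\ge T/2$ and $s\ge n^{-5}+20\eta/\delta$;*

*(iii) $y^t\ge-1-\eta/\delta-\zeta$ if $t\ge T/2$ and $s\ge-2$.*

*For the conclusion at a given point, the bound on $y^0$ is needed only at points reachable from it in exactly $t$ steps.*

*Proof.* We may assume $-2\le s\le\alpha(\eta)$. Let $\beta_k$ be the orbit of $s$ under $g-\eta$. On $B(x,r/10)$,
$$(\beta_{k+1}-y^{k+1})_+\le(1+\delta)K(\beta_k-y^k)_+.$$
Iterate this, stopping the walk when it leaves the ball. On $B(x,10)$, Lemma 2.1(a) gives
$$\beta_t-y^t\le Cn\exp(2\kappa\rho-c\rho/\kappa)\le e^{-\rho}$$
for small $\kappa$. This proves (i).

In case (ii), $\beta_k$ grows by a factor of at least $1+\delta/20$ per step until it reaches $0.9$. This takes at most $C\xi^2\ln n\le T/4$ steps. Afterwards its distance to $\alpha(\eta)$ contracts by $1-\delta$ per step. In case (iii), $(-1-\beta_t)_+\le(1-\delta)^t+\eta/\delta$. ∎

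**2.3. Smooth interpolation.** Use $d_1,d_2$ as a basis of the plane. In these coordinates fix a real Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]^2$ and equals 1 on $[-\frac12,\frac12]^2$. For an orbit $v^t$ on $\mathbb Z^2$ define
$$V^t(x,a)=\sum_{y\in\Lambda_t}\chi(x-y)v^t(y,a),\qquad x\in\mathbb R^2.\tag{4}$$

**Proposition 1.** *There are absolute constants $c_1,C_1>0$ such that, if $|v^0|\le1$, then for all $t\ge t_1:=\lceil\xi^2\rceil$:*

*(a) $|\partial^kV^t|\le C^{|k|+1}k!\,\xi^{-|k|}$ for every multi-index $k$;*

*(b) $|V^t-v^t|\le e^{-c_1\xi}$ on $\Lambda_t$, and $|V^{t+1}-\Phi V^t|\le e^{-c_1\xi}$ on $\mathbb R^2$;*

*(c) for $t'\in\{t,t+1\}$ and $a,a'\in A$, the function $V^t(\cdot,a)-V^{t'}(\cdot,a')$ is $O(\xi^{-1})$ and its gradient is $O(\xi^{-3/2})$;*

*(d) $\operatorname{osc}V^t(x)\le C_1|\nabla V^t(x,a)|+C\xi^{-3/2}$ for all $x$ and $a$.*

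The proof, given in Appendix A, does not use (2).

## 3. Barriers

Errors in an approximate orbit can grow exponentially, because $g'>1$ near zero. We show that they can instead be absorbed by a displacement which grows only linearly in time.

**3.1. Dilation of approximate orbits.**

**Definition 3.1.** A sequence of $C^1$ functions $V^t$ on $\mathbb R^2\times A$ is a *regular $\eta$-orbit on $U$* if, for all $x\in U$ and $a\in A$,
$$|V^t(x,a)|\le2,\qquad|V^{t+1}-\Phi V^t|(x,a)\le\eta,$$
$$\operatorname{osc}V^t(x+a)\le C_1|\nabla V^{t+1}(x,a)|+\xi^{-5/4}.$$

By Proposition 1, the functions (4) with $t\ge t_1$ form a regular $e^{-c_1\xi}$-orbit on $\mathbb R^2$.

Put $\gamma(s)=\frac23-s^2$ and $G_h(s)=s+h\gamma(s)$. For a small constant $h_0$ and a large constant $L$, define
$$W^t_R(x,a)=\max\big\{G_h(V^t(x+z,a)):\ 0\le h\le h_0,\ |z|+L\xi h\le R\big\}.\tag{5}$$
Thus a budget $R$ may be spent on translating $V^t$ or on raising its values. Suprema over translates are a familiar source of subsolutions [3], and trading a vertical error for a displacement goes back to Fife and McLeod [10]. The point of the shared budget is that values are raised only where $V^t$ is flat.

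**Lemma 3.2.** *The absolute constants $h_0,L$ can be chosen so that the following holds. Let $V^t$ be a regular $\eta$-orbit on $U$, where $0<\eta\le\delta^2$. Put $q=9\eta/\delta$ and $\nu=72L\xi\eta$. If $R\ge0$ and $B(x,R+\nu+1)\subset U$, then at $x$*
$$W^{t+1}_R-q\le\Phi(W^t_{R+\nu}-q)-\eta.$$

*Proof.* Fix $a$, and let $(z,h)$ attain $W_R^{t+1}(x,a)$. Put $s=V^{t+1}(x+z,a)$. Let $m$ and $\sigma^2$ be the mean and variance of the three numbers averaged in $KV^t(x+z,a)$. Then $|s-g(m)|\le\eta$.

Suppose $h>0$. The pair $(z+L\xi\epsilon e,h-\epsilon)$ is admissible for every unit vector $e$ and small $\epsilon>0$. Maximality gives
$$L\xi\,G_h'(s)\,|\nabla V^{t+1}(x+z,a)|\le\gamma(s)\le1.$$
Since $G_h'(s)\ge\frac12$, regularity yields $\sigma\le2C_1/(L\xi)+\xi^{-5/4}$. For large $L$ we conclude that $h\sigma^2\le h\delta/100$. This inequality also holds when $h=0$.

Using the same pair $(z,h)$ at time $t$ gives
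$$KW_R^t(x,a)\ge m':=G_h(m)-h\sigma^2.$$
By (3),
$$g(G_h(m))-G_h(g(m))=h\delta\,(p'\gamma-p\gamma')(m)+O(h\delta^2+h^2\delta),$$
and $(p'\gamma-p\gamma')(m)=\frac23-m^2+m^4\ge\frac5{12}$. Hence, for small $h_0$,
$$\Phi W_R^t(x,a)\ge g(m')\ge W_R^{t+1}(x,a)+\tfrac13h\delta-2\eta.\tag{6}$$
The same argument applies with $R+\nu$ in place of $R$. Note also that $\Phi(W-q)\ge\Phi W-q-9\eta$ for every $W$, since $g'\le1+\delta$. There are three cases.

*Case 1: $s^2>\frac12$.* The interval $[m'-q,m']$ avoids $(-0.68,0.68)$, so $g'\le1-\delta/3$ on it. Thus $g(m'-q)\ge g(m')-q+3\eta$, and (6) gives the claim.

*Case 2: $s^2\le\frac12$ and $h\ge h_0/2$.* Then $h\delta/3\ge12\eta$, and (6) again suffices.

*Case 3: $s^2\le\frac12$ and $h<h_0/2$.* The pair $(z,h+72\eta)$ is admissible for the budget $R+\nu$, and $\gamma(s)\ge\frac16$. So $W^{t+1}_{R+\nu}(x,a)\ge W^{t+1}_R(x,a)+12\eta$. Now use (6) for $R+\nu$. ∎

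We will repeatedly use that $G_h$ is increasing on $[-2,2]$ and that $G_h(s)\le s$ for $s^2\ge\frac23$.

**3.2. An interface under a small force.** Until the end of Section 4 assume (2), and fix
$$\eta=e^{-c_2\rho},\qquad c_2=\min(c_1,\kappa/10),\qquad\alpha=\alpha(\eta).$$
For large $C_0$ we have $e^{-c_1\xi}\le\eta\le n^{-20}$, $\zeta\le\eta^2$ and $t_1\le T/2$. We take $c_0=c_2/2$, so that $e^{c_0\rho}=\eta^{-1/2}$.

For $S\subset\mathbb Z^2$, let $v_S^t$ be the orbit of $\Phi$ which starts from $1$ on $S$ and $-1$ elsewhere. Let $y_S^t$ be the orbit of $\Phi-\eta$ which starts from $\alpha$ on $S^r$ and $-2$ elsewhere. Then $-2\le y_S^t\le\alpha$ at all times.

**Proposition 2.** *If $t\le\eta^{-1/2}$, $x\in\Lambda_t$ and $v_S^t(x,a)\ge0$ for some $a$, then $y_S^t\ge\alpha-\eta/2$ on $B(x,10)$.*

*Proof.* We drop the subscript $S$. Suppose first that $t\le2T$. By Lemma 2.2(i) applied to $-v$, the set $S$ meets $B(x,r/10)$. So $y^0=\alpha$ on this ball, and Lemma 2.2(i) gives the claim.

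For later times, let $V^t$ be the interpolation (4) of $v^t$. For $T\le t\le\eta^{-1/2}$ put
$$Z^t=W^t_{R_t}-9\eta/\delta,\qquad R_t=r/2-\nu(t-T)\ge0.4r.$$
We check that $Z^T\le y^T$ at every site $z$. Lemma 2.2(iii), applied to $-V$ from time $t_1$, gives $V^T\le1+2\eta/\delta$. Hence $Z^T\le1-7\eta/\delta$. If $\operatorname{dist}(z,S)\le3r/4$, then $y^T(z)\ge\alpha-\zeta$ by Lemma 2.2(i), which suffices.

If $\operatorname{dist}(z,S)>3r/4$, Lemma 2.2(i) and Proposition 1 give $V^{t_1}\le-\frac12$ on $B(z,0.6r)$. By Lemma 2.2(ii), $V^T\le-1+2\eta/\delta$ on $B(z,r/2)$. So $Z^T(z)\le-1-7\eta/\delta$, which is at most $y^T(z)$ by Lemma 2.2(iii).

Lemma 3.2 and induction now give $Z^t\le y^t$ for $T\le t\le\eta^{-1/2}$.

Let $t>2T$ and $v^t(x,a)\ge0$. Some message of $v^{t-T}$ at a site $x'\in\Lambda_{t-T}\cap B(x,r/10)$ exceeds $-h_0/10$. Otherwise Lemma 2.2(ii), applied to $-v$, would make $v^t(x,a)$ negative. By Proposition 1, $V^{t-T}(x',b)\ge-h_0/5$ for every $b$.

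From any point of $B(x,r/10)$, the budget $0.4r$ allows both the translation to $x'$ and the choice $h=h_0$. On that ball, therefore,
$$y^{t-T}\ge G_{h_0}(-h_0/5)-9\eta/\delta\ge h_0/4.$$
Lemma 2.2(ii) completes the proof. ∎

**3.3. Superposition of interfaces.** The force $\eta$ pays for the interaction between different interfaces.

**Proposition 3.** *Let $(S_i)$ be a non-empty family of sets with $S_i\cup S_j=\mathbb Z^2$ for $i\ne j$. Let $u^t$ be an orbit of $\Phi$ with $u^0\ge-2$ everywhere and $u^0\ge\alpha$ on $\bigcap_iS_i^r$. Let $t\le\eta^{-1/2}$ and $x\in\mathbb Z^2$. If every $v^t_{S_i}$ has a non-negative message at some site of $\Lambda_t\cap B(x,10)$, then $u^t(x)\ge1-2\eta/\delta$.*

*Proof.* Put $\underline u^{\,t}=\inf_iy^t_{S_i}$, so that $\underline u^{\,0}\le u^0$. By Proposition 2 it suffices to prove $\underline u^{\,t+1}\le\Phi\underline u^{\,t}$ for $t\le\eta^{-1/2}$.

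For $i\ne j$, the inequality $v_{S_i}\ge-v_{S_j}$ holds initially and hence always. Fix $(x,a)$, and choose $x'\in\Lambda_t$ within distance 1 of $x+a$. There is then an index $j$ such that $v^t_{S_i}(x',e_1)\ge0$ for all $i\ne j$. By Proposition 2 and the bound $y_{S_j}\le\alpha$, we have $\underline u^{\,t}\ge y^t_{S_j}-\eta/2$ at $x+a$. Therefore
$$\Phi\underline u^{\,t}(x,a)\ge\Phi y^t_{S_j}(x,a)-\eta=y^{t+1}_{S_j}(x,a)\ge\underline u^{\,t+1}(x,a).\qquad∎$$

## 4. Stripes and droplets

**4.1. Disappearance of droplets.** Put $N=n^2$ and $\eta'=N^{-2}\xi^{-5/4}$, so that $\eta\le\eta'\le\delta^2$. A flat interface, bent into a very shallow parabola, descends at a constant speed. Appendix B derives the following form of this fact.

**Lemma 4.1.** *There is a regular $\eta'$-orbit $(\tilde V^t)_{t\ge t_1}$ on $U=\{|x_1|\le10N\}$ such that $\tilde V^{t_1}\le-\frac12$ on $U\cap\{x_2\le2N+r\}$, and $\tilde V^t\ge-C/\xi$ on $[-2N,2N]^2$ for $t\ge10N^3$.*

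**Proposition 4.** *If the complement of $S$ lies in a lattice translate of $Q=[-N,N]^2$, then $v_S^t\ge0$ everywhere at time $t=10N^3$.*

*Proof.* By comparison we may take $S=\mathbb Z^2\setminus Q$. Write $v=v_S$.

Consider the orbit $v_{S'}$ of the half-plane $S'=\{x_1\ge2N-1\}$. It is non-decreasing in $x_1$, and its messages in direction $e_2$ are odd under the reflection which exchanges $S'$ and its complement. These messages are thus non-negative on $S'$. Apply Proposition 3 to the single set $S'$, and then to each of its three rotations. We obtain
$$v^t(x)\ge1-2\eta/\delta\quad\text{if }\max(|x_1|,|x_2|)\ge2N\text{ and }t\le10N^3.\tag{7}$$

Form the functions (5) from $\tilde V$. For $0\le t\le10N^3$ put
$$Z^t=W^{T+t}_{R_t}-9\eta'/\delta,\qquad R_t=N-72L\xi\eta't\ge N/2.$$
Lemma 2.2(iii) gives $\tilde V^{T+t}\le1+2\eta'/\delta$ for $|x_1|\le9N$. Hence $Z^t\le1-7\eta'/\delta$ for $|x_1|\le3N$. Lemma 2.2(ii) gives $\tilde V^T\le-1+2\eta'/\delta$ for $|x_1|\le9N$ and $x_2\le2N$. Hence $Z^0\le-1$ on $Q$.

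It follows that $Z^0\le v^0$ in the strip $|x_1|\le3N$. This inequality propagates in time, by Lemma 3.2 where $|x_1|\le2N$ and by (7) in the rest of the strip. At $t=10N^3$, the choice $z=0$, $h=h_0$ in (5) shows that $Z^t>0$ on $[-2N,2N]^2$. Together with (7), this proves the claim. ∎

**4.2. Proof of Theorem 1.1.** After one step, $|u^1|\le J/u_*\le C\xi$. Since $g$ contracts $[1,\infty)$ towards 1, we have $|u^{T+1}|\le2$. By Lemma 2.2(ii), $u^{T+1}\ge1-\zeta\ge\alpha$ within distance $r+1$ of every positive path. We apply Proposition 3 to the orbit started at time $T+1\le\rho\xi^2$, and count time from that moment.

*Part (a).* The positive path contains a simple non-contractible cycle. Lift this cycle to a doubly infinite path $\Gamma$, invariant under a non-zero vector $w\in2n\mathbb Z^2$. Let $S_1$ consist of $\Gamma$ and the sites on one side of it, and let $S_2$ be the complement. Then $S_1^r\cap S_2^r$ lies within distance $r+1$ of $\Gamma$, and $v_{S_2}=-v_{S_1}$.

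Fix $t\le\eta^{-1/2}$. Color a site $x$ of the cylinder $\mathbb Z^2/\mathbb Zw$ according to whether $v^t_{S_1}(x',e_1)\ge0$, where $x'$ is the element of $\{x,x+e_1\}$ in $\Lambda_t$. The two ends of the cylinder have opposite colors, so the boundary between the colors contains a non-contractible dual circuit. Shift it by $(\frac12,\frac12)$ to obtain a closed lattice path.

Proposition 3 applies at every site of this path, so all messages there are at least $0.99$. The path projects to a non-contractible closed path in $T_n$. The same argument applied to $-u$ gives the second path.

*Part (b).* Regard the two positive paths as curves, and remove all their lifts from the plane. Let $\Omega_i$ be the components of what remains. Every non-contractible loop on the torus has non-zero intersection number with one of the two paths. Hence each $\Omega_i$ projects injectively to the torus. It therefore consists of at most $n^2$ unit squares and lies in a translate of $Q$.

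The sets $S_i=\mathbb Z^2\setminus\Omega_i$ satisfy $S_i\cup S_j=\mathbb Z^2$, and $\bigcap_iS_i^r$ lies within distance $r+1$ of the lifted paths. By Propositions 3 and 4, all messages lie in $[0.99,2]$ after $10n^6$ steps. From then on, $\|u-1\|_\infty$ contracts by $1-\delta$ at each step. ∎

## 5. Random initial messages

Color the vertices of a triangulated torus with two signs. The signs are separated by disjoint simple closed curves. If one of these is non-contractible, then each sign contains a non-contractible closed path, and we say that the coloring has *type* $0$.

Otherwise, remove the discs bounded by the curves. What remains is connected, has a single sign, and carries the whole first homology of the torus. That sign contains two closed paths with independent classes, and we say that the type is $+$ or $-$ accordingly. By intersection numbers, the three descriptions in terms of paths exclude each other. In particular, the type is a monotone function of the coloring.

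**5.1. Proof of Theorem 1.2.** Join the centers of consecutive bricks in a closed chain of one sign. The $\ell/6$-neighborhood of the resulting polygon lies within the chain. Since $2\rho\xi\le\ell/8$, a lattice path approximating the polygon is positive or negative in the sense of Theorem 1.1. So type $0$ implies trapping, and types $\pm$ imply success.

By the Russo–Seymour–Welsh theorem and Harris' inequality [2], a horizontal band containing half of the rows has a non-contractible positive chain with probability at least $c$. Independently, the other half has a negative one with probability at least $c$. Thus type $0$ has probability at least $c^2$. Harris' inequality for a horizontal and a vertical positive chain gives the same kind of bound for type $+$. ∎

**5.2. Proof of Theorem 1.3.** Write $u^0=\varepsilon\omega$. Let $t_*$ be the largest even integer such that $\lambda:=\varepsilon(1+\delta)^{t_*}\le n^{-3}$. Then
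$$\lambda\ge n^{-3}/2,\qquad t_*=(1+o(1))\,\xi^2\ln(1/\varepsilon)\le2n^2/\ln^2n.$$

*The linear stage.* With probability tending to 1, $\|\omega\|_\infty\le\ln n$. We have $|g(s)|\le(1+\delta)|s|$, and $|g(s)-(1+\delta)s|\le C\delta|s|^3$ for $|s|\le1$. Summing the nonlinear errors as a geometric series gives
$$u^{t_*}=\lambda K^{t_*}\omega+O(\lambda^3\ln^3n)=\lambda\big(K^{t_*}\omega+O(n^{-5})\big).\tag{8}$$

*Smoothness.* Each entry of the kernel of $K^t$ on the plane is a sum of its mixed second differences over a quadrant. Two applications of Lemma 2.1(b) therefore bound the entries by $C/t$. By Lemma 2.1(a), the mass of the kernel beyond distance $n/20$ is at most $Ce^{-c\ln^2n}$ for $t\le t_*$.

So the entries of $K^{t_*/2}\omega$ have variance at most $C/t_*$. With probability tending to 1, all of them are $O(\sqrt{\ln n/t_*})$. Lemma 2.1(b) then gives
$$\|D_jK^t\omega\|_\infty\le C\sqrt{\ln n}\,/\,t_*\qquad\text{for }3t_*/4\le t\le t_*.$$
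The same bound follows for $\operatorname{osc}K^{t_*}\omega$ by iterating the elementary inequality
$$\sup\operatorname{osc}Ku\le2\max_j\|D_ju\|_\infty+\tfrac13\sup\operatorname{osc}u.$$
Put $s=1/(n\ln n)$. Since $\rho\xi\le2t_*/(n\ln^2n)$, the field $K^{t_*}\omega$ varies by $o(s)$ over all directions and over distances up to $3\rho\xi$ in $\Lambda_0$. Call the event on which this and (8) hold *good*.

*The type is insensitive to the level.* For $x\in2\mathbb Z^2$, let $X(x)$ be the average over $a$ of $K^{t_*}\omega(x,a)$, with the kernel truncated at distance $n/20$. On the good event the truncation changes the field by $o(s)$. Triangulate the grid $2\mathbb Z^2/n\mathbb Z^2$, and let $\tau(h)$ be the type of the coloring by the sign of $X-h$.

Adding $h$ to each of the $2n^2$ coordinates of $\omega$ adds $(1-o(1))h$ to $X$, and changes the law of $\omega$ by at most $Cn|h|$ in total variation. This shift argument is familiar in Gaussian percolation, see [16]. Since $\tau$ is monotone, it gives
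$$\mathbb P(\tau(-s)\ne\tau(s))\le Cns\to0.$$

Suppose that the event is good and $\tau(-s)=\tau(s)$. The paths which determine the type $\tau(0)$ can then be taken in $\{X\ge s\}$ or $\{X\le-s\}$. By (8), $u^{t_*}$ has the corresponding sign and absolute value at least $n^{-5}$ within distance $3\rho\xi$ of them.

Extend $u^{t_*}$ to odd sites by $u(x+e_1,a)=u(x,a)$, which does not affect the checkerboard orbit. Condition (2) holds for large $n$, and $t_*+\rho\xi^2\le n^2$. So Theorem 1.1 gives trapping if $\tau(0)=0$, and success otherwise.

*Both outcomes occur.* Declare an edge of the square grid $2\mathbb Z^2$ open if $X>0$ at both ends. If a square has no open horizontal crossing, it has a vertical crossing in $\{X\le0\}$ with diagonal steps allowed. On the good event it then has a nearest-neighbor vertical crossing in $\{X<s\}$. By symmetry and the shift argument, squares of side at most $n/2$ are crossed with probability at least $\frac12-o(1)$.

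Köhler-Schindler and Tassion [14, Theorem 1] proved the following for positively associated bond percolation on the square lattice which is invariant under the lattice symmetries. A lower bound for crossing a rectangle in the short direction implies a lower bound for crossing it in the long direction, depending only on the first bound and the aspect ratio.

The planar version of $X$ meets these hypotheses, being an increasing function of independent variables. It agrees in law with the toral version on rectangles with sides at most $n/2$. Hence rectangles of approximate size $n/2\times n/8$ are crossed lengthwise with probability at least $c$.

By Harris' inequality, a band of width about $n/8$ contains a non-contractible positive path with probability at least $c$. Opposite bands are independent. As in Section 5.1, types $0$ and $+$ both have probability bounded below. ∎

## 6. Absence of non-constant local maxima

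We prove Theorem 1.4. Its hypothesis reads $n\le c\xi^2$.

**6.1. The Hessian.** As in [19], maximize $H$ over the pairwise components to get a function $\mathcal H(m)$ of the means. Then
$$\frac{\partial\mathcal H}{\partial m_x}=\Theta\big(m_x,(m_{x+a})_a\big):=3\operatorname{artanh}m_x-\sum_aF(m_x,m_{x+a}).$$
Here $F(m,m')$ is the field at the first site of the two-spin model with coupling $J$ and means $m,m'$. It is analytic and odd, with linear part $(m-\theta m')/(1-\theta^2)$.

A local maximum of $H$ corresponds to a fixed point $v$ of $\Phi$ [20]. Since $\max|v|\le g(\max|v|)$, we have $|v|\le1$, so its means satisfy $m_x=O(\sqrt\delta)$. The matrix $\mathcal L=-D^2\mathcal H(m)$ is positive semi-definite and couples only nearest neighbors. Its entries differ by $O(\delta)$ from those of $\frac32(I-P)$, where $P$ is the transition matrix of the simple random walk.

**6.2. An approximate null vector.** The interpolation $V^t$ of the constant orbit $v$ depends only on the parity of $t$. Put
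$$\hat m^t=\tanh\Big(u_*\sum_aV^t(\cdot,a)\Big).$$
Fix $j\in\{1,2\}$ and let $w(x)=\partial_j\hat m^t(x)$ for $x\in\Lambda_t$. By the translation covariance of (4), this defines a bounded function on $T_n$.

The function $x\mapsto\Theta(\hat m^t(x),(\hat m^{t+1}(x+a))_a)$ is analytic and bounded for $|\operatorname{Im}x|\le c\xi$, and it is exponentially small on $\Lambda_t$. By Lemma A.1 its gradient is exponentially small. Hence
$$\|\mathcal Lw\|_\infty\le e^{-c\xi}.$$

On $\Lambda_t$, the sign of $w$ is that of $\partial_j\sum_aV^t$. This is a trigonometric polynomial without constant term and with frequencies in $[-1,1]^2$, so its average over $\Lambda_t$ vanishes. Thus the positive part $w_+$ vanishes at some site $x_0$.

**6.3. Conclusion.** The off-diagonal entries of $\mathcal L$ are non-positive. Hence
$$\|\mathcal Lw_+\|_2^2\le C\langle w_+,\mathcal Lw_+\rangle\le C\langle w_+,\mathcal Lw\rangle\le Cn^2e^{-c\xi}.$$
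Writing $\bar P=(I+P)/2$, we deduce that $w_+\ge(1-C\delta)\bar Pw_+-e^{-c'\xi}$.

Iterate this $k=\lceil n\xi\rceil$ times and evaluate at $x_0$. The standard lower bound $\bar P^k(x_0,x)\ge ck^{-1}e^{-Cn^2/k}$ yields
$$\max w_+\le Ck^2\exp(Cn/\xi-c'\xi).$$
This is exponentially small if the constant in the theorem is small enough. The same argument applies to $-w$.

By Lemma A.1, $\nabla\hat m^t$ is exponentially small everywhere. Proposition 1(c) now shows that $v=s+O(1/\xi)$ for a constant $s$. The row sums of $\mathcal L$ are then
$$-\frac{\delta}{1+\theta}+O(\delta s^2+\delta^2).$$
Since $\mathcal L$ is positive semi-definite, $|s|$ is at least a positive absolute constant. So $v$ has one strict sign, say positive. Then $v=\Phi^kv\ge g^k(\min v)\to1$, and $v\equiv1$. ∎

## Appendix A. Proof of Proposition 1

**A.1. Higher differences.** We use a lattice version of the analytic norms of Foias and Temam [11]. For $\sigma\ge0$ put
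$$\|u\|_\sigma=\sum_{k\in\mathbb N^2}\frac{\sigma^{|k|}}{k!}\|D^ku\|_\infty .$$
The discrete Leibniz rule shows that this norm is submultiplicative.

For $1\le|k|\le t$, split $K^t$ into $|k|$ nearly equal factors. Lemma 2.1(b) gives $\|D^kK^t\|\le(C|k|/t)^{|k|/2}$. For $|k|>t\ge1$ the same bound follows from $\|D_j\|\le2$. The binomial formula now yields
$$\|K^tu\|_{\sigma+\sqrt t}\le C_2\|u\|_\sigma,\qquad C_2=\sum_k\frac{(C|k|)^{|k|/2}}{k!}<\infty .$$

Write $g(s)=s+\delta\varphi(s)$. By (3) and submultiplicativity, there is $C_3\ge2$ such that $\|\varphi(u)\|_\sigma\le C_3$ whenever $\|u\|_\sigma\le2C_2^2$. We have
$$v^t=K^tv^0+\delta\sum_{i<t}K^{t-1-i}\varphi(Kv^i).$$
Suppose that $\|v^i\|_{\sqrt i}\le2C_2$ for $i<t$. Then $\|Kv^i\|_{\sqrt i+1}\le2C_2^2$. Since $\sqrt t\le\sqrt i+1+\sqrt{t-1-i}$, we get
$$\|v^t\|_{\sqrt t}\le C_2+\delta tC_2C_3.$$
So the induction continues up to $t_0=\lfloor\xi^2/C_3\rfloor$. Because $|v^t|\le1$ always, it can be started at any time. Thus
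$$\|D^kv^t\|_\infty\le C^{|k|+1}k!\,\xi^{-|k|}\qquad(t\ge t_0).\tag{9}$$

**A.2. From the lattice to the plane.** We use Landau's inequality $\|\nabla E\|_\infty^2\le C\|E\|_\infty\|\nabla^2E\|_\infty$.

**Lemma A.1.** *Suppose that $E$ is real on $\mathbb R^2$, analytic and bounded by $C$ for $|\operatorname{Im}x|\le c\xi$, and bounded by $Ce^{-c\xi}$ on $\Lambda_t$. Then $|E|+|\nabla E|\le e^{-c'\xi}$ on $\mathbb R^2$ for large $\xi$, where $c'>0$ depends only on $C$ and $c$.*

*Proof.* In one variable, Newton's interpolation formula with $k$ nodes and the bound $|\binom zi|\le1$ for $0\le z\le1$ give
$$\sup_{\mathbb R}|E|\le2^k\sup_{\mathbb Z}|E|+\sup_{\mathbb R}|E^{(k)}|.$$
By Cauchy's estimate the last term is at most $C(Ck/\xi)^k$. Both terms are exponentially small when $k$ is a small multiple of $\xi$. Apply this first along lattice lines in direction $d_1$, and then along all lines in direction $d_2$. Landau's inequality bounds the gradient. ∎

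Let $t\ge t_0$, and denote the frequency variables by $\lambda_1,\lambda_2$. Summation by parts gives
$$\partial^kV^t(x)=\sum_y\chi_k(x-y)D^kv^t(y),\qquad\hat\chi_k=\hat\chi\prod_j\Big(\frac{i\lambda_j}{e^{i\lambda_j}-1}\Big)^{k_j}.$$
The derivatives of $\hat\chi_k$ up to order four are bounded by $C^{|k|+1}$. So $|\chi_k(x)|\le C^{|k|+1}(1+|x|)^{-4}$, and (9) proves claim (a).

On $\Lambda_t$, the function $v^t-V^t$ is obtained from $v^t$ by the Fourier multiplier $1-\hat\chi$. Write this multiplier as $\beta_1+\beta_2$, where $\beta_j$ is smooth, periodic, and zero for $|\lambda_j|\le\frac14$. The Fourier coefficients of $\beta_j(e^{i\lambda_j}-1)^{-k}$ have $\ell^1$ norm at most $C^{k+1}$. By (9),
$$|V^t-v^t|\le C(Ck/\xi)^k\quad\text{on }\Lambda_t.$$
Taking $k$ to be a small multiple of $\xi$ proves the first half of (b).

By (a), the function $V^{t+1}-\Phi V^t$ is analytic and bounded for $|\operatorname{Im}x|\le c\xi$. It is exponentially small on $\Lambda_{t+1}$. Lemma A.1 proves the second half of (b).

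**A.3. Comparison of directions.** Put $\Gamma^t(x)=\max_b|\nabla V^t(x,b)|\le C/\xi$. By (3), (a) and (b),
$$V^{t+1}(x,a)=\frac13\sum_{b\ne-a}V^t(x,b)+O\big(\Gamma^t(x)+\delta\big).$$
Consequently
$$\operatorname{osc}V^{t+1}(x)\le\tfrac13\operatorname{osc}V^t(x)+C\big(\Gamma^t(x)+\delta\big).\tag{10}$$
For $t\ge t_0+\xi$ these relations give the first assertion of (c). Landau's inequality gives the second.

For $t\ge t_1$ and $1\le i\le\xi$ it follows that $\Gamma^{t-i}(x)\le|\nabla V^t(x,a)|+Ci\,\xi^{-3/2}$. Iterating (10) over the last $\lfloor\xi\rfloor$ steps proves (d). ∎

## Appendix B. Proof of Lemma 4.1

Let $V^t$ interpolate the orbit $v_S$ of the half-plane $S=\{x_2\ge0\}$. The function $s\mapsto V^t(x+s(d_1+d_2),a)$ has period 1 and spectrum in $[-2,2]$, so it is constant. Thus $V^t$ depends only on the second coordinate and on $a$, and it is the same for $a=\pm e_1$.

Write $\partial$ for the derivative in that coordinate, and put $M^t=KV^t(\cdot,e_1)$. Define
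$$\psi^{t_1}=\tfrac32\partial M^{t_1},\qquad\psi^{t+1}=g'(M^t)\big(\partial M^t+\tfrac13\psi^t\big).$$
This recursion is a contraction in $\psi$. By (3) and Proposition 1, uniformly in $t$,
$$\psi^t=\tfrac32\partial M^t+O(\xi^{-3/2}),\qquad\partial\psi^t=O(\xi^{-2}).\tag{11}$$

Put $\mu=N^{-2}$ and $Y=x_2-3N+\mu(x_1^2+t)/2$. Set
$$\tilde V^t(x,\pm e_2)=V^t(Y,\pm e_2),\qquad\tilde V^t(x,\pm e_1)=V^t(Y,e_1)+\mu\big(\tfrac12\pm x_1\big)\psi^t(Y).$$
We estimate the error on $U$. Below, $\approx$ means equality up to $O(\mu\xi^{-3/2})$, and functions without an argument are evaluated at $Y$. Note that $e^{-c_1\xi}\le n^{-20}$ is of this order.

For $a=\pm e_2$, the terms containing $\pm x_1$ cancel, so
$$K\tilde V^t(x,a)=KV^t(Y,a)+\tfrac13\mu\psi^t(Y\pm1).$$
By (11) and Proposition 1(c),
$$\Phi\tilde V^t(x,a)\approx V^{t+1}(Y,a)+\tfrac12\mu\,\partial M^t\approx V^{t+1}(Y+\mu/2,a)=\tilde V^{t+1}(x,a).$$

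For $a=\pm e_1$, put $\beta=\mu(\frac12\pm x_1)$, so that $\beta^2=O(\mu)$ on $U$. Passing from $x$ to $x+a$ adds $\beta$ to $Y$ and adds $\mu$ to $\beta$. Hence
$$K\tilde V^t(x,a)=M^t(Y+\beta)+\tfrac13(\beta+\mu)\psi^t(Y+\beta)\approx M^t+\beta\big(\partial M^t+\tfrac13\psi^t\big)+\tfrac12\mu\,\partial M^t.$$
The recursion for $\psi$ accounts exactly for the term linear in $\beta$, and we obtain
$$\Phi\tilde V^t(x,a)\approx V^{t+1}(Y,e_1)+\beta\psi^{t+1}+\tfrac12\mu\,\partial M^t\approx\tilde V^{t+1}(x,a).$$
The error is therefore at most $\mu\xi^{-5/4}=\eta'$.

On $U$ we have $|\beta|\le C/N\le C\delta$. So the correction term changes the values of $\tilde V^t$ and its $x_2$-derivatives by $O(\xi^{-3})$. The remaining conditions of Definition 3.1 then follow from Proposition 1.

On $U\cap\{x_2\le2N+r\}$ at time $t_1$ we have $Y\le-N+r+51\le-t_1-3$. The half-plane orbit still equals $-1$ at such heights, so $\tilde V^{t_1}\le-\frac12$ there.

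On $[-2N,2N]^2$ at times $t\ge10N^3$ we have $Y\ge0$. By monotonicity and reflection, as in the proof of Proposition 4, $v_S^t(x,e_1)\ge0$ for $x_2\ge0$. Proposition 1 then gives $\tilde V^t\ge-C/\xi$. ∎
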